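# Global convergence by Boltzmann exploration for mean-variance optimization in discounted Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudo-mean algorithms for steady-state mean-variance optimization in Markov decision processes (MDPs) can stop at local optima. Ma, Ma and Xia asked whether exploration in reinforcement learning can bring them to a global optimum with probability one. We show that it can in every finite discounted MDP that is sampled with restarts. The algorithm is Q-learning with a single pseudo mean, the average reward over a sliding window. Actions are drawn from a Boltzmann distribution, each draw is held for many visits, and the temperature falls logarithmically slowly. With probability one, the greedy policy is globally optimal for a fraction of time tending to one, and the most frequent greedy policy is eventually globally optimal. The theorem holds for every convex, twice continuously differentiable criterion of the occupation measure. Its proof rests on a time-reversal identity derived from the performance difference formula. We also prove a converse. Within a natural family of exploration rules and fading memories, only Boltzmann exploration with a uniform window succeeds for all such criteria. Exponential averaging of the pseudo mean fails already on a three-action mean-variance problem. The results are asymptotic and give no practical running time.

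## 1 Introduction

An investor who is paid every period cares about the fluctuation of the payments as well as their level. Filar et al. (1989) carried the trade-off of Markowitz (1952) over to MDPs by penalizing the variance of the per-step reward. This penalty is centered at a mean that depends on the whole policy, so dynamic programming does not apply directly.

The usual remedy replaces the mean by a parameter, the pseudo mean. One solves the resulting standard MDP, resets the parameter to the mean of the new policy, and repeats. Xia (2016, 2020) develops this method for average MDPs. Related learning algorithms are given by Prashanth and Ghavamzadeh (2013), Gosavi (2014), Bisi et al. (2020) and Zhang et al. (2021). Ma et al. (2022) place these methods in one framework and prove local convergence in the discounted case. Their portfolio example shows that the limit depends on the initial pseudo mean.

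Later global guarantees come from an explicit search or from extra structure. Xia and Ma (2023) solve unichain average MDPs with a known model by eliminating intervals of pseudo means and keeping the best policy found. For risk measures of the total reward, Wang et al. (2024) optimize the auxiliary variable explicitly. Xia and Yu (2025) give conditions under which the outer objective of a finite-horizon problem is concave. For concave criteria of the occupation measure, pseudo-reward methods converge globally (Hazan et al., 2019; Zahavy et al., 2021), but such criteria have no spurious local maxima. The mean-variance criterion is convex.

Ma et al. (2022) close with two questions that these results do not settle. Can the exploratory mechanism of reinforcement learning itself produce global convergence with probability one? Can their framework be realized by an online method such as Q-learning? The difficulty is that exploration lets the learner leave every optimum, including the best one. The long-run outcome depends on the relative rates of escape, and these need not be ordered by the objective.

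This paper makes two contributions.

1. We give a model-free algorithm whose escape rates are ordered correctly (Theorem 3.7). It keeps one Q-table and one pseudo mean, adds no noise to either, and never compares the values of two local optima. It needs restarts from the initial distribution and logarithmically slow cooling. Almost surely, its greedy policy is globally optimal at a set of times of density one. This holds for every convex $C^2$ criterion, whatever the dimension of the pseudo mean.
2. We let the exploration probability be a general monotone function of the action gap, and the memory a general nonincreasing kernel. If the algorithm works for all convex $C^2$ criteria, the exploration must be Boltzmann and the kernel uniform (Theorem 3.9). Exponential averaging fails even for mean-variance (Proposition 4.1).

The mechanism is as follows. By the performance difference formula (Cao, 2007), the negative log-probability of a stretch of Boltzmann draws is, to leading order, proportional to the pseudo performance lost along it. An observation that enters a sliding window in forward time leaves it in reversed time. As a result, the losses along a path and along its reversal differ by exactly the change in the *true* objective.

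Several ingredients are borrowed. The analysis of rare transitions follows Freidlin and Wentzell (2012) and Hajek (1988). Gelfand and Mitter (1991) anneal stochastic approximation by injecting Gaussian noise into the parameter. Equilibrium selection by finite-memory play and by logit choice goes back to Young (1993) and Blume (1993), and Blume (2003) studies its dependence on the noise model. Herz et al. (1991) obtain a Gibbs structure for neural networks with symmetric delays. Persistent exploratory actions are used, for another purpose, by Dabney et al. (2021). To our knowledge, the reversal identity for MDPs, the resulting convergence theorem and its converse are new.

Section 2 formulates the problem. Section 3 presents the algorithm and proves the two theorems. Section 4 works out a mean-variance example, and Section 5 concludes.

## 2 Problem formulation

Consider a finite MDP $\langle S,A,r,p,\mu,\alpha\rangle$ with admissible action sets $A(x)$, initial distribution $\mu$ and discount factor $\alpha\in(0,1)$. We discard states that no policy can reach. Let $\Delta$ be the simplex of distributions on admissible state-action pairs. A stationary deterministic policy $d$ has the occupation measure
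$$\nu_d(x,a)=(1-\alpha)\sum_{t\ge1}\alpha^{t-1}\,\mathbb P^d_\mu(X_t=x,A_t=a).$$
The convex hull of these measures is the polytope $\mathcal N$ of all $\nu\in\Delta$ satisfying
$$\sum_a\nu(x',a)=(1-\alpha)\mu(x')+\alpha\sum_{x,a}p(x'\mid x,a)\,\nu(x,a),\qquad x'\in S.\tag{1}$$
A point of $\mathcal N$ supported on the pairs $(x,d(x))$ equals $\nu_d$ (Puterman, 1994, Section 6.9).

**Definition 2.1 (Admissible criterion).** A criterion $\rho$ is *admissible* if it is convex and $C^2$ on an open convex neighborhood of $\Delta$. A policy $d$ is *globally optimal* if $\rho(\nu_d)=\xi^*:=\max_{\mathcal N}\rho$.

By convexity, such a policy exists. The mean-variance criterion is
$$\rho(\nu)=\langle r,\nu\rangle-\beta\big(\langle r_2,\nu\rangle-\langle r,\nu\rangle^2\big),\qquad\beta>0,\tag{2}$$
where $r$ and $r_2$ are the first and second moments of the one-step reward. Ma et al. (2022) treat deterministic rewards, for which $r_2=r^2$. Penalizing the variances of several reward streams also gives an admissible criterion.

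For $y\in\Delta$, define the *pseudo reward*
$$f_y=\nabla\rho(y)+\big(\rho(y)-\langle\nabla\rho(y),y\rangle\big)\mathbf 1 .$$
Convexity gives $\rho(\nu)=\max_{y\in\Delta}\langle f_y,\nu\rangle$, which is the bilevel structure of the pseudo-mean framework.

**Remark 1 (The pseudo mean).** For (2) with $r_2=r^2$, we have $f_y=r-\beta(r-\lambda)^2$, where $\lambda=\langle r,y\rangle$. In this case the algorithm below needs only the observed rewards and their running window average.

Let $Q_y$ solve the standard Bellman equation
$$Q_y(x,a)=f_y(x,a)+\alpha\sum_{x'}p(x'\mid x,a)V_y(x'),\qquad V_y(x)=\max_aQ_y(x,a).$$
The *gap* of an action is $G_y(x,a)=V_y(x)-Q_y(x,a)\ge0$. The maps $f_y$, $Q_y$ and $G_y$ are Lipschitz in $y$.

## 3 Exploratory algorithm framework and global convergence

We first attach a cost to each way of replacing the contents of a sliding window. We then present the algorithm and show that these costs govern its transition probabilities. Global convergence and its converse follow.

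### 3.1 Performance difference formula and time reversal

**Lemma 3.1 (Performance difference).** For $y\in\Delta$ and $\nu,\nu'\in\mathcal N$,
$$\langle G_y,\nu\rangle-\langle G_y,\nu'\rangle=\langle\nabla\rho(y),\nu'-\nu\rangle.$$
The set $B(y)=\{\nu\in\mathcal N:\langle G_y,\nu\rangle=0\}$ is the face of $\mathcal N$ on which $\langle\nabla\rho(y),\cdot\rangle$ is largest.

*Proof.* Multiplying (1) by $V_y(x')$ and summing gives $\langle G_y,\nu\rangle=(1-\alpha)\langle\mu,V_y\rangle-\langle f_y,\nu\rangle$. This yields the formula. The second claim follows because $G_y\ge0$ and a policy greedy for $Q_y$ has zero gaps. ∎

A *profile* is a measurable map $z:[0,1]\to\Delta$, taken modulo null sets. It describes the contents of a window, from oldest to newest. Under the metric
$$\operatorname{dist}(z,z')=\max_s\Big\|\int_0^s(z-z')\Big\|_1,$$
the profiles form a compact space, by the Arzelà–Ascoli theorem. The profiles with values in $\mathcal N$ form a closed subset $\mathcal Z$. We identify the vertices of $\mathcal N$ with constant profiles and denote their set by $\mathcal V$. Write
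$$\bar z=\int_0^1z,\qquad\Phi(z)=\rho(\bar z),\qquad z^\dagger_s=z_{1-s}.$$

While $z'$ replaces $z$, the window average is $y_s=\int_s^1z+\int_0^sz'$. Define the *cost* and the *level* of this step by
$$c(z,z')=\int_0^1\langle G_{y_s},z'_s\rangle\,ds,\qquad\ell(z,z')=\Phi(z)-c(z,z').$$
When profiles converge, they converge weakly and their window averages converge uniformly. Hence $c$ is continuous.

**Lemma 3.2 (Time reversal).** For $z,z'\in\mathcal Z$,
$$\Phi(z)-c(z,z')=\Phi(z')-c(z'^\dagger,z^\dagger).\tag{3}$$
Moreover, $\rho(y_s)\ge\ell(z,z')$ for all $s$. In particular, $\ell(z,z')\le\min\{\Phi(z),\Phi(z')\}$.

*Proof.* Since $\dot y_s=z'_s-z_s$, Lemma 3.1 gives, for almost every $s$,
$$\frac{d}{ds}\rho(y_s)=\langle G_{y_s},z_s\rangle-\langle G_{y_s},z'_s\rangle.$$
The window average of the step $(z'^\dagger,z^\dagger)$ at time $s$ is $y_{1-s}$. Therefore $c(z'^\dagger,z^\dagger)=\int_0^1\langle G_{y_s},z_s\rangle\,ds$. Integration over $[0,1]$ proves (3). Integration over $[0,s]$ proves the inequality, since $G\ge0$. ∎

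Let $I(z,z')$ be the infimum of the total cost over finite chains in $\mathcal Z$ from $z$ to $z'$ with at least one step. It satisfies the triangle inequality. It is continuous, because moving the endpoints affects only the first and last steps. Summing (3) along chains gives
$$H(z,z'):=\Phi(z)-I(z,z')=\Phi(z')-I(z'^\dagger,z^\dagger).\tag{4}$$
Thus $H$ is symmetric on $\mathcal V\times\mathcal V$.

Let $\mathcal C$ be the finite set of the minimum values of $\rho$ on the faces of $\mathcal N$.

**Lemma 3.3 (Free ascent).** Let $z\in\mathcal Z$.

(a) There is $z'\in\mathcal Z$ with $c(z,z')=0$.

(b) If $z'\in\mathcal Z$, $c(z,z')=0$ and $\Phi(z')\le\Phi(z)$, then $z$ takes its values in $B(\bar z)$ and $\Phi(z')=\Phi(z)=\min_{B(\bar z)}\rho\in\mathcal C$.

(c) There is a vertex $\pi(z)\in\mathcal V$ with $I(z,\pi(z))=0$.

*Proof.* (a) Split $[0,1]$ into $N$ equal intervals. On each in turn, let $z'$ be a point of $B(y_s)$, where $s$ is the left endpoint. The cost is $O(1/N)$. Let $N\to\infty$ and use compactness.

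(b) By (3), $\Phi(z')=\Phi(z)$ and the reversed step also has zero cost. So $z_s,z'_s\in B(y_s)$ for almost every $s$.

For vertices $v,v'$, the Lipschitz function $s\mapsto\langle\nabla\rho(y_s),v-v'\rangle$ has zero derivative almost everywhere on its zero set. Hence, for almost every $s$, the vector $\nabla^2\rho(y_s)\dot y_s$ is orthogonal to all differences of points of $B(y_s)$. One such difference is $\dot y_s$. Since the Hessian is positive semidefinite, $\nabla^2\rho(y_s)\dot y_s=0$.

Thus $\nabla\rho(y_s)$ is constant, and $B(y_s)=B(\bar z)$. This face contains $\bar z$, and the tangent function of $\rho$ at $\bar z$ is constant on it. By convexity, $\bar z$ minimizes $\rho$ there.

(c) The set $R(z)=\{z'\in\mathcal Z:I(z,z')=0\}$ is nonempty and compact. Put $M(z)=\max_{R(z)}\Phi$. By (4), $M(z)\ge\Phi(z)$. A maximizer $w$ has a zero-cost successor, which again lies in $R(z)$. So (b) applies to $w$, and $M(z)\in\mathcal C$. Also $M(w)=\Phi(w)$, since $R(w)\subset R(z)$.

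Continuity of $I$ makes $M$ upper semicontinuous. As $M$ takes finitely many values, $\Phi\le M\le\Phi(w)$ near $w$. Thus every maximizer of $\Phi$ on $R(z)$ is a local maximizer of $\Phi$ on $\mathcal Z$.

Fix a maximizer $w$, the face $B=B(\bar w)$ and a vertex $v$ of $B$. Put $w^u=(1-u)w+uv$. The set $J=\{u\in[0,1]:w^u\in R(z)\}$ is closed and contains $0$. We show that it is open in $[0,1]$.

Let $u\in J$. Then $\Phi(w^u)\ge\min_B\rho=M(z)$, so $w^u$ is a maximizer, and hence a local maximizer. Therefore $\rho=\min_B\rho$ on $(1-\delta)\bar w^u+\delta B$ for small $\delta>0$. This set is a neighborhood of $\bar w^u$ in the polytope $B$. At each of its points $y$, the tangent function at $\bar w$ touches $\rho$, so $\nabla\rho(y)=\nabla\rho(\bar w)$ and $B(y)=B$.

For $u'$ near $u$, the window average of the step $(w^u,w^{u'})$ stays in this neighborhood. The step therefore has zero cost, and $u'\in J$. Hence $J=[0,1]$ and $v\in R(z)$. ∎

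### 3.2 Exploratory algorithm framework

The learner does not know $p$. It observes one trajectory, which it restarts from $\mu$ with probability $1-\alpha$ after each transition. The algorithm runs in stages $j=3,4,\dots$. Stage $j$ consists of $T_j=\lceil e^{j^3}\rceil$ consecutive *windows* of $n$ time steps each, with the following parameters.

| Temperature $\tau$ | Holding length $m$ | Window length $n$ | Step size $\gamma$ | Random-action rate $\epsilon$ |
|---|---|---|---|---|
| $1/j$ | $j^8$ | $j^9$ | $j^{-5}$ | $1/\log j$ |

The quantity $L=n/(m\tau)=j^2$ will play the role of an inverse temperature.

**Algorithm 1 (Sliding-window Boltzmann Q-learning).** Start with $Q=0$, $X_1\sim\mu$ and a zero counter at each state. At time $t$:

1. Let $y(t)$ be the empirical distribution of the previous $n$ state-action pairs, with missing history filled in arbitrarily.
2. If the counter of $X_t$ is zero, set it to $m$ and *draw* a held action for $X_t$, choosing $a$ with probability proportional to $\exp(Q(X_t,a)/\tau)$. In either case, decrease the counter by one.
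3. With probability $\epsilon$, choose $A_t$ uniformly from $A(X_t)$. Otherwise use the held action of $X_t$.
4. Observe $X'_t\sim p(\cdot\mid X_t,A_t)$ and update
$$Q(X_t,A_t)\leftarrow(1-\gamma)Q(X_t,A_t)+\gamma\big[f_{y(t)}(X_t,A_t)+\alpha\max_aQ(X'_t,a)\big].$$
5. With probability $\alpha$, set $X_{t+1}=X'_t$. Otherwise sample $X_{t+1}$ from $\mu$.

We write $Q^t$ for the table at the start of time $t$, and $d_t$ for its greedy policy under a fixed tie-breaking rule.

**Remark 2 (The role of holding).** The number of draws at a state is proportional to the number of visits to it. This supplies the occupation weights in Lemma 3.1. Long holds also make an unusual sequence of draws far more likely than an unusual sequence of transitions. The uniform actions in step 3 serve only to train $Q$.

From now on, $o(1)$ denotes a quantity tending to zero as $j\to\infty$, uniformly over histories. Number the windows of a stage $k=0,1,\dots$, and let $\mathcal F_k$ be the history through window $k$. Let $\widehat Z_k$ be the profile that lists the point masses at the $n$ pairs of that window, each for time $1/n$.

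The *noise* of an update is $\alpha\max_aQ^t(X'_t,a)$ minus its conditional expectation given the history through $(X_t,A_t)$. Call a window *good* if it has the following properties.

- **(G1)** At most $2\epsilon n$ of its actions are chosen uniformly in step 3.
- **(G2)** For every $x'$, the sum of $\mathbf 1\{X_{t+1}=x'\}-\alpha p(x'\mid X_t,A_t)-(1-\alpha)\mu(x')$ over any initial segment is at most $n/j$ in absolute value.
- **(G3)** Each of its $j^2$ consecutive blocks of length $j^7$ visits every pair at least $j^5$ times.
- **(G4)** For every pair, with successive noises $e_1,e_2,\dots$ in the window, $|\sum_{l\le i}\gamma(1-\gamma)^{i-l}e_l|\le j^{-1/4}$ for all $i$.

For a draw of $a$ at time $t$, let $\hat g=\max_bQ^t(X_t,b)-Q^t(X_t,a)$ be its estimated gap. Let $\Gamma_k=j^{-1}\sum\hat g$, where the sum is over the draws in window $k$.

**Lemma 3.4 (Good windows).** For large $j$, the following hold under any nonanticipating rule for making the draws.

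(a) Given any past, a window is good with probability at least $1-e^{-j^4}$.

(b) The profile of a good window is within $o(1)$ of $\mathcal Z$.

(c) If windows $k$ and $k+1$ are good, then $\|Q^t-Q_{y(t)}\|_\infty=o(1)$ throughout window $k+1$, and
$$\Gamma_{k+1}=c(\widehat Z_k,\widehat Z_{k+1})+o(1).$$

*Proof.* (a) The table is bounded by $\max_y\|f_y\|_\infty/(1-\alpha)$, so the noises are bounded. Chernoff's inequality handles (G1). Azuma's inequality bounds the failure probability of each condition in (G2) by $e^{-\Omega(j^7)}$. In (G4) the squared weights sum to at most $\gamma$, so the bound is $e^{-\Omega(j^{9/2})}$.

From any history, a given pair is visited within $|S|+1$ steps with probability $\Omega(\epsilon^{|S|})$, through a restart followed by uniform actions along a shortest path. Its number of visits in a block therefore dominates a binomial variable with mean at least $j^6$. Chernoff's inequality handles (G3). A union bound over polynomially many conditions proves (a).

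(b) By (G2), any limit of profiles of good windows as $j\to\infty$ satisfies (1) in integrated form on every interval. It therefore lies in $\mathcal Z$. Compactness gives (b).

(c) We separate the noise from the contraction, as in Tsitsiklis (1994). Let $N^t$ be the table obtained by running the averaging in step 4 on the noises alone, starting from zero at the beginning of window $k$. By (G4), $\|N^t\|_\infty\le2j^{-1/4}$ on both windows.

Fix $t$ in window $k+1$. Consider the times $i\le t$ from the start of the last $j$ complete blocks before $t$. For these, $\|y(i)-y(t)\|_1=O(1/j)$. At the updated pair, $E^i=Q^i-N^i-Q_{y(t)}$ satisfies
$$|E^{i+1}(x,a)|\le(1-\gamma)|E^i(x,a)|+\gamma\big(\alpha\|E^i\|_\infty+\delta_j\big),\qquad\delta_j=O(j^{-1/4}).$$
So $\big(\|E^i\|_\infty-\delta_j/(1-\alpha)\big)^+$ never increases. By (G3), each complete block multiplies it by at most $\alpha+(1-\alpha)/e<1$. This proves the first claim.

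Next, $c(\widehat Z_k,\widehat Z_{k+1})=n^{-1}\sum_tG_{y(t)}(X_t,A_t)+O(1/n)$, where $t$ runs over window $k+1$. Apart from at most $2m$ visits, the visits to a state split into groups of $m$, each governed by one draw. These groups occupy disjoint time intervals, and the total variation of $y(t)$ over the window is at most $2$. Evaluating $G$ at the time of the draw thus changes the sum by $O(m)$ per state. Uniform actions change it by $O(\epsilon n)$, and replacing true gaps by estimated gaps changes it by $o(n)$. Since $m/n=1/j$, the second claim follows. ∎

As long as windows $0,\dots,k$ are good, let $Z_k$ be a nearest point to $\widehat Z_k$ in $\mathcal Z$. From the first bad window on, or after the stage ends, generate the sequence artificially by the Markov kernel proportional to $e^{-Lc(z,z')}P_0(dz')$. Here $P_0$ is a fixed probability measure with full support on $\mathcal Z$. If window $0$ is bad, choose $Z_0$ arbitrarily. We include this extra randomness in $\mathcal F_k$.

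**Lemma 3.5 (Transition estimates).** For every $\delta>0$ and all large $j$, the following hold for all $k$, $u\ge0$ and $z\in\mathcal Z$:
$$\mathbb P\big(c(Z_k,Z_{k+1})\ge u\mid\mathcal F_k\big)\le e^{-L(u-\delta)},\tag{5}$$
$$\mathbb P\big(\operatorname{dist}(Z_{k+1},z)<\delta\mid\mathcal F_k\big)\ge e^{-L(c(Z_k,z)+\delta)}.\tag{6}$$

*Proof.* Balls of a fixed radius have $P_0$-mass bounded away from zero. Together with Lemma 3.3(a), this shows that the artificial kernel has normalizing constant $e^{o(L)}$ and satisfies both bounds. So suppose that windows $0,\dots,k$ are good and the stage continues.

A window contains at most $j+|S|$ draws. An action with estimated gap $\hat g$ is drawn with probability between $e^{-\hat g/\tau}/|A|$ and $e^{-\hat g/\tau}$. Since $\sum\hat g/\tau=L\Gamma_{k+1}$, we get
$$\mathbb E\big[e^{L\Gamma_{k+1}}\mid\mathcal F_k\big]\le|A|^{j+|S|}=e^{o(L)}.$$
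Markov's inequality and Lemma 3.4 give (5). The probability $e^{-j^4}$ of a bad window is absorbed because $c$ is bounded.

For (6), note that piecewise constant profiles of the form $z_s=\nu_{d(s)}$ are dense in $\mathcal Z$. Indeed, on each short interval one can write the average of a given profile as a mixture of the $\nu_d$ and use them in turn. By compactness and continuity of $c$, it suffices to prove (6) for each fixed profile of this form.

Modify the algorithm so that every draw at relative time $s$ returns the action of $d(s)$. The modified window is good with probability at least $1/2$. When it is good, only $O(m)+2\epsilon n=o(n)$ of its actions disagree with $d(s)$. Any limit of such profiles lies in $\mathcal Z$ and is supported on the pairs of $d(s)$, so it equals $z$. Hence, on this event,
$$\operatorname{dist}(Z_{k+1},z)=o(1),\qquad\Gamma_{k+1}=c(Z_k,z)+o(1).$$
The probability of each such trajectory under Algorithm 1 is at least $|A|^{-j-|S|}e^{-L\Gamma_{k+1}}$ times its probability under the modification. This proves (6). ∎

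### 3.3 Global convergence

The estimates (5) and (6) have an error at each step, and an escape from a local optimum takes exponentially many steps. The next proof shows that these errors do not accumulate. Put $C=\xi^*-\min_{\mathcal Z}\Phi+\max_{\mathcal Z\times\mathcal Z}c$.

**Lemma 3.6 (Concentration at the global optimum).** For each $u>0$, uniformly over integers $T\ge e^{CL}$,
$$\frac1T\,\mathbb E\,\#\{k<T:\Phi(Z_k)\le\xi^*-u\}\le e^{-L(u-o(1))}.$$

*Proof.* We may assume $u\le C$. Fix $\theta\in(0,1)$. Constants in $O(\theta)$ depend only on the MDP and $\rho$, and $j$ is taken large depending on $\theta$.

*Step 1: descents.* Choose a nondecreasing 1-Lipschitz function $\chi$ that is constant near each point of $\mathcal C$ and satisfies $|\chi(h)-h|\le\theta$. There is $\kappa\in(0,\theta]$ such that, on $\mathcal Z$,
$$\chi(\Phi(z'))<\chi(\Phi(z))\quad\Longrightarrow\quad c(z,z')\ge\kappa.$$
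Otherwise a sequence of violating pairs would converge to a pair covered by Lemma 3.3(b), near whose common value $\chi$ is constant.

Call a step *costly* if its cost is at least $\kappa$. By Lemma 3.2, $\chi\circ\Phi$ falls only at costly steps, and by no more than their cost. So if a chain from $z$ contains a step of level at most $h$, its costly steps have total cost at least $\Phi(z)-h-3\theta$.

Write $c_k=c(Z_k,Z_{k+1})$. Integrating (5) with $\delta=\theta\kappa/4$ gives
$$\mathbb E\big[\exp\big((1-\theta)Lc_k\mathbf 1\{c_k\ge\kappa\}\big)\mid\mathcal F_k\big]\le1+e^{-L\theta\kappa/2}.$$
Put $N=\lfloor e^{L\theta\kappa/2}\rfloor$. Multiplying $N$ such bounds and applying Markov's inequality, we obtain
$$\mathbb P(\text{one of the next $N$ steps has level}\le h\mid\mathcal F_k)\le e^{-L(\Phi(Z_k)-h-O(\theta))}.\tag{7}$$

*Step 2: returns.* Choose disjoint open balls $U_v$ around the vertices $v\in\mathcal V$. Take them so small that moving one argument within a ball changes $\Phi$ or $c$ by at most $\theta$. Let $U$ be their union.

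By Lemma 3.3(c), every $z$ has a chain to a vertex with cost below $\theta\kappa/8$. The same chain, with its first point changed, serves a neighborhood of $z$. Take a finite subcover and apply (6) along these finitely many chains. This gives a constant $k_0$ such that, from any history, the process visits $U$ within $k_0$ steps with probability at least $N^{-1/2}$. Hence
$$\mathbb P(Z_{k+1},\dots,Z_{k+N}\notin U\mid\mathcal F_k)\le\exp\big(-N^{1/2}/(2k_0)\big).\tag{8}$$
This is smaller than any fixed exponential in $L$.

*Step 3: the level of a cut.* For a nonempty proper subset $W\subset\mathcal V$, put
$$H_W=\max\{H(v,v'):v\in W,\ v'\in\mathcal V\setminus W\}.$$
We claim that every chain $z_0,\dots,z_q$ between vertices on opposite sides of this cut has a step of level at most $H_W$.

By (4), $I(\pi(z^\dagger),z)=\Phi(\pi(z^\dagger))-\Phi(z)$. The triangle inequality therefore gives
$$H(\pi(z^\dagger),\pi(z'))\ge\ell(z,z'),\qquad H(\pi(z^\dagger),\pi(z))\ge\Phi(z).$$
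Also $H(v,\pi(v))=\Phi(v)$ for a vertex $v$. Consider the sequence of vertices
$$z_0,\ \pi(z_0^\dagger),\ \pi(z_1),\ \pi(z_1^\dagger),\ \dots,\ \pi(z_{q-1}^\dagger),\ \pi(z_q),\ z_q.$$
By Lemma 3.2 and the symmetry of $H$ on $\mathcal V$, each consecutive pair has $H$-value at least $\min_i\ell(z_i,z_{i+1})$. Some consecutive pair crosses the cut, which proves the claim. If the endpoints only lie in the balls around such vertices, the claim holds with $H_W+O(\theta)$.

*Step 4: balance across the cut.* Let $n_v=\mathbb E\,\#\{k<T:Z_k\in U_v\}$. Say that a *passage* starts at $k$ if $Z_k\in U$ and the next visit to $U$ is on the other side of the cut. Passages in the two directions alternate, so the numbers starting before $T$ differ by at most one.

By Step 3, (7) and (8), the expected number of passages into $W$ is at most
$$\sum_{v\notin W}n_v\,e^{-L(\Phi(v)-H_W-O(\theta))}.$$

Let $v_0\in W$ and $v_1\notin W$ attain $H_W$. Fix a chain from $v_0$ to $v_1$, of length $k_1$ say, with cost at most $\Phi(v_0)-H_W+\theta$. By (6), a visit to $U_{v_0}$ is followed $k_1$ steps later by a visit to $U_{v_1}$ with conditional probability at least $e^{-L(\Phi(v_0)-H_W+O(\theta))}$. Each such event contains a passage out of $W$, and each passage is counted at most $k_1$ times. At most $k_1$ of these passages start at or after $T$. Absorbing constants into $e^{\theta L}$, we get
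$$n_{v_0}e^{-L(\Phi(v_0)-H_W+O(\theta))}\le1+\sum_{v\notin W}n_v\,e^{-L(\Phi(v)-H_W-O(\theta))}.$$

Put $a_v=n_ve^{L(\xi^*-\Phi(v))}/T$. Since $\xi^*-H_W\le C$ and $T\ge e^{CL}$, this implies
$$a_{v_0}\le e^{O(\theta)L}\Big(1+\max_{v\notin W}a_v\Big).$$
A globally optimal vertex $v^*$ has $a_{v^*}\le1$. Start with $W=\mathcal V\setminus\{v^*\}$ and repeatedly remove the vertex $v_0$ just found. After at most $|\mathcal V|$ rounds,
$$n_v\le Te^{-L(\xi^*-\Phi(v)-O(\theta))}\qquad\text{for all }v\in\mathcal V.\tag{9}$$

*Step 5: all windows.* If $\Phi(Z_k)\le\xi^*-u$, the step into $Z_k$ has level at most $\xi^*-u$. Apart from the first $N$ indices and the event in (8), some visit to $U$ occurred at most $N$ steps earlier. By (7) and (9), the expected number of such $k<T$ is at most
$$N+Te^{-N^{1/2}/(2k_0)}+N\sum_vn_v\,e^{-L(\Phi(v)-\xi^*+u-O(\theta))}\le Te^{-L(u-O(\theta))}.$$
Since $\theta$ is arbitrary, the lemma follows. ∎

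**Theorem 3.7 (Global convergence with probability one).** Run Algorithm 1 on any finite discounted MDP with any admissible criterion, in particular with (2). With probability one:

(i) the fraction of times $t\le T$ at which $d_t$ is globally optimal tends to one;

(ii) for all large $T$, every most frequent policy among $d_1,\dots,d_T$ is globally optimal;

(iii) $T^{-1}\sum_{t\le T}\rho(y(t))\to\xi^*$.

*Proof.* Since $\sum_jT_je^{-j^4}<\infty$, almost surely all windows of all late stages are good.

Fix $u>0$. Call $k$ *faulty* if $\Phi(Z_k)\le\xi^*-u$ or $c(Z_k,Z_{k+1})\ge u$. By Lemma 3.6 and (5), for large $j$ and $T'\ge e^{CL}$, the expected fraction of faulty indices below $T'$ is at most $e^{-Lu/2}$.

Apply Markov's inequality at the $O(j^3)$ powers of two between $e^{CL}$ and $2T_j$, and then the Borel–Cantelli lemma. Almost surely, in every late stage and for every $T'\le T_j$, at most $2(T'+e^{CL})/j$ indices below $T'$ are faulty. The duration of $e^{CL}$ windows is negligible compared with the preceding stage. So the times that belong to a window $k+1$ with $k$ not faulty have density one.

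At such a time, Lemmas 3.2 and 3.4(b) put $y(t)$ within $o(1)$ of a point $y\in\mathcal N$ with $\xi^*-2u<\rho(y)\le\xi^*$. Letting $u\to0$ along a sequence proves (iii).

By Lemma 3.4(c), $G_y(x,d_t(x))=o(1)$ for every $x$. Convexity and Lemma 3.1 give
$$\rho(\nu_{d_t})\ge\rho(y)+\langle G_y,y\rangle-\langle G_y,\nu_{d_t}\rangle\ge\xi^*-2u-o(1).$$
There are finitely many policies, so for small $u$ and large $j$ this forces $d_t$ to be globally optimal. This proves (i), and (ii) follows from (i) by the same finiteness. ∎

For mean-variance with deterministic rewards, $\rho(y(t))$ is the sample mean of the last $n$ rewards minus $\beta$ times their sample variance. Part (iii) therefore concerns the rewards actually collected.

**Remark 3 (The mode of convergence).** Suppose a nonoptimal vertex $v$ satisfies $B(v)=\{v\}$, so that it is a strict local optimum. By (6), the process almost surely comes close to $v$ in every late stage, and the greedy policy is then not globally optimal. Thus "density one" in (i) cannot be replaced by "eventually" for this algorithm. Part (ii) provides an output that is eventually optimal.

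### 3.4 Necessity of Boltzmann exploration and uniform memory

We now vary steps 1 and 2 of Algorithm 1 and keep everything else.

**Definition 3.1 (Variants).** Let $\varphi(0)=0$, with $\varphi$ positive, continuous and nondecreasing on $(0,\infty)$. Let $K$ be a distribution function on $[0,\infty)$ with a bounded nonincreasing density. The *variant* $(\varphi,K)$ draws an action with probability proportional to $e^{-\varphi(\hat g)/\tau}$. In $y(t)$, it gives weight $K(i/n)-K((i-1)/n)$ to the pair observed $i$ steps earlier.

Algorithm 1 has $\varphi(u)=u$ and $K(u)=\min\{u,1\}$. Taking $\varphi=1$ on $(0,\infty)$ gives $\varepsilon$-greedy draws, and $\varphi(u)=u^2$ gives Gaussian tails. The kernel $K(u)=1-e^{-u}$ gives the familiar update $\lambda\leftarrow\lambda+(1-e^{-1/n})(r-\lambda)$.

One-state models suffice for the converse. Measure time in units of $n$ steps, so that each draw lasts $1/j$. Define the cost of a stretch of time as $j^{-1}\sum\varphi(\hat g)$, summed over its draws.

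In every variant, $y(t)$ moves by $O(1/n)$ per step within a stage. So Lemma 3.4(a) and the bound on $Q^t$ in Lemma 3.4(c) remain valid. After the first $j$ windows of a stage, and while all its windows are good, the uniform actions and the earlier stages have total weight $o(1)$ in $y(t)$. We call such a history *regular*.

**Lemma 3.8 (Comparison of barriers).** Consider a variant on a one-state MDP. Let "home" and "inside" be properties of the history, the first implying the second. Suppose there are constants $0\le R<R'$ and $T_0$ such that, for large $j$ and on regular histories:

(a) some rule for the draws always reaches home within time $T_0$ at cost at most $R$;

(b) every trajectory that starts at home and ceases to be inside contains a stretch of duration at most $T_0$ and cost at least $R'$.

Then, almost surely, the process is inside at a set of times of density one.

*Proof.* The bounds on draw probabilities in the proof of Lemma 3.5 hold with $\varphi(\hat g)$ in place of $\hat g$. Thus an attempt to reach home succeeds with conditional probability at least $e^{-L(R+o(1))}$. A given run of $\lceil T_0\rceil+1$ windows has cost at least $R'$ with probability at most $e^{-L(R'-o(1))}$.

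Let $N=\lceil e^{L(R+R')/2}\rceil$, and take a time more than $N+j$ windows into the stage. Except with probability $e^{-\Omega(L)}$, the history is regular and the preceding $N$ windows contain a visit home but no stretch as in (b). The process is then inside. The Markov and Borel–Cantelli argument of Theorem 3.7 completes the proof. ∎

**Theorem 3.9 (Necessity).** Suppose that a variant $(\varphi,K)$ satisfies Theorem 3.7(i) for every admissible criterion on the MDP with one state and two actions. Then $\varphi$ is linear and $K$ is the uniform distribution on an interval. That is, the variant is Algorithm 1 up to constant factors in the temperature and the memory length.

*Proof.* Let $y\in[0,1]$ denote the weight of action 1. Take $\rho=\rho(y)$ with $\rho'$ strictly increasing and $\rho'(b)=0$, where $0<b<1$. The gaps of actions 0 and 1 are $(\rho')^+$ and $(-\rho')^+$. Let $q=K^{-1}$ on $[0,1)$. It is convex and strictly increasing, with $q(0)=0$. Put
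$$R_0=\int_0^b\varphi(-\rho'(y))\,dq(y),\qquad R_1=\int_0^{1-b}\varphi(\rho'(1-y))\,dq(y).$$

*Step 1: if $R_0>R_1$, then almost surely action 0 is greedy with density one.* Fix a small $\delta>0$, and choose $T_1$ with $K(T_1)\ge1-\delta$. Let "home" mean that action 0 has been held for the last $T_1$ time units. Let "inside" mean $y<b-\delta$.

After action 0 has been held for time $u$, we have $y\le1-K(u)+o(1)$. So home can be reached at cost at most
$$\int_0^{T_1}\varphi\big(\rho'(1-K(u))^+\big)\,du+o(1)=R_1+o(1).$$

Now follow a trajectory from home until $y$ first reaches $b-\delta$. On the way, holding action 1 costs at least a positive constant per unit time. Let $\sigma$ be the last time at which action 1 was held for at most $\delta$ of the preceding $T_1$ time units. Each later period of length $T_1$ costs at least a positive constant. So if the remaining trajectory is longer than a suitable constant $T_0$, its first $T_0$ time units cost more than $R_0$.

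Otherwise, consider the moment when action 1 has been held for total time $u$ since $\sigma$. The density of $K$ is nonincreasing, so $y\le K(u+\delta)+\delta+o(1)$. The cost after $\sigma$ is therefore at least
$$\int_0^{q(b-3\delta)-\delta}\varphi\big(-\rho'(K(u+\delta)+2\delta)\big)\,du-o(1).$$
The integral tends to $R_0$ as $\delta\to0$. Lemma 3.8 applies, and action 0 is greedy at regular histories that are inside.

*Step 2: a functional equation.* Let $s$ on $[0,b]$ and $\tilde s$ on $[0,1-b]$ be positive nonincreasing step functions with equal integrals. We claim that
$$\int_0^b\varphi(s)\,dq=\int_0^{1-b}\varphi(\tilde s)\,dq.\tag{10}$$
If not, by symmetry assume that the left side is larger. It stays larger when $\tilde s$ is replaced by $(1+\delta)\tilde s$ with $\delta>0$ small.

Consider the nondecreasing function equal to $-s(y)$ for $y<b$ and to $(1+\delta)\tilde s(1-y)$ for $y>b$. Approximate it, boundedly and almost everywhere, by smooth strictly increasing functions $\rho'$ that vanish at $b$. By dominated convergence, one of the resulting admissible criteria has $\rho(1)>\rho(0)$ and $R_0>R_1$. Step 1 then contradicts the hypothesis.

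*Step 3: solving (10).* Constant functions give
$$\varphi(u)\,q(b)=\varphi\Big(\frac{ub}{1-b}\Big)\,q(1-b),\qquad u>0.\tag{11}$$
So $\varphi(tu)/\varphi(u)$ does not depend on $u$, for every $t>0$. By continuity, $\varphi(u)=\varphi(1)u^\omega$ on $(0,\infty)$. Since $q$ is strictly increasing, (11) forces $\omega>0$.

Take $b=1/2$, $\tilde s=1$ and $s=1+\delta(\mathbf 1_{[0,a]}-2a)$, where $0<a<1/2$. Differentiating (10) at $\delta=0+$ gives $q(a)=2a\,q(1/2)$. So $q$ is linear on $[0,1/2]$.

Next let $s$ equal $3/2$ and $1/2$ on the two halves of $[0,1/2]$. Then $(3/2)^\omega+(1/2)^\omega=2$. A positive power other than the first is strictly convex or strictly concave, so $\omega=1$. Finally, (11) now gives $q(b)/q(1-b)=b/(1-b)$. Hence $q$ is linear on $[0,1)$ and $K$ is uniform. ∎

## 4 Numerical example

The counterexamples in Theorem 3.9 use general convex criteria. We now show by direct calculation that the choice of memory matters for mean-variance itself. Take criterion (2) with $\beta=1$, one state and three actions.

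| Action | Mean $r$ | Variance | Objective | Pseudo reward plus $\lambda^2$ |
|---|---|---|---|---|
| 0 | 0 | 0 | 0 | $0$ |
| 1 | 1 | 2.1 | $-1.1$ | $2\lambda-2.1$ |
| 2 | 4 | 3.9 | $0.1$ | $8\lambda-15.9$ |

The greedy action is 0 for $\lambda<1.05$, it is 1 for $1.05<\lambda<2.3$, and it is 2 for $\lambda>2.3$. As in the portfolio example of Ma et al. (2022), the riskless choice is a local optimum and a risky choice is globally optimal.

**Proposition 4.1 (Failure of exponential averaging).** Under Algorithm 1, the optimal action 2 is almost surely greedy with density one. Under the variant $\varphi(u)=u$, $K(u)=1-e^{-u}$, it is almost surely greedy with density zero.

*Proof.* The first claim is Theorem 3.7. For the second, let $\lambda\in[0,4]$ solve $\dot\lambda=r(a)-\lambda$, where $a$ is the held action. On regular histories, $\lambda$ is within $o(1)$ of the pseudo mean, and the estimated gaps are within $o(1)$ of the true gaps $G_\lambda(a)$. Let "home" mean $\lambda\le\delta$ and "inside" mean $\lambda<2.3-\delta$, with $\delta$ small.

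To reach home, hold action 1 while $\lambda>1.05$, and then hold action 0. This takes bounded time. Up to $o(1)$, it costs at most
$$\int_{2.3}^4\frac{6(\lambda-2.3)}{\lambda-1}\,d\lambda=6\Big(1.7-1.3\log\frac3{1.3}\Big)<3.68.$$

For the other direction, set $\psi(\lambda)=2.1$ on $[0,1.05]$ and $\psi(\lambda)=6(2.3-\lambda)/(4-\lambda)$ on $(1.05,2.3]$. The table gives $G_\lambda(a)\ge\psi(\lambda)(r(a)-\lambda)$ for all three actions. Moreover,
$$\int_0^{2.3}\psi=2.205+6\Big(1.25-1.7\log\frac{2.95}{1.7}\Big)>4.08.$$
So, for small $\delta$, a crossing of $[\delta,2.3-\delta]$ in bounded time costs more than $4$.

It remains to treat slow crossings. On this interval, an action has zero gap only where $r(a)<\lambda$. By compactness, there is $c_1>0$ with $G_\lambda(a)\ge c_1(r(a)-\lambda+c_1)$ throughout the interval. Staying in it for time $T_0$ thus costs at least $c_1(c_1T_0-4)-o(1)$, which exceeds $4$ for large $T_0$.

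Lemma 3.8 applies with $R=3.7$ and $R'=4$. Action 2 is not greedy at regular histories that are inside. ∎

## 5 Summary and outlook

Exploration alone can carry the pseudo-mean method past its local optima. With held Boltzmann draws, a sliding window, restarts and slow cooling, Q-learning identifies a globally optimal policy with probability one for every convex $C^2$ criterion in a finite discounted MDP. Among the variants of Definition 3.1, no other exploration rule or memory does so for all such criteria, apart from rescaling.

The results have limits. The schedule is extremely slow, and for a scalar pseudo mean an explicit search remains the practical method. We have not treated average MDPs without restarts, or nonsmooth criteria such as conditional value-at-risk. Theorem 3.9 concerns the whole admissible class. For the variance alone, we have excluded exponential averaging with Boltzmann draws but have not classified all variants. Finding the fastest cooling schedule that preserves Theorem 3.7 is a natural next problem.
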